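\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\bu}{\mathbf{u}}
\newenvironment{pf}{\par\noindent\emph{Proof:} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Efficient Multiscale Inference for High-Frequency Data with Dependent Noise of Unknown Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the smallest asymptotic variance with which the integrated volatility of an It\^o process can be estimated when the observation errors are serially dependent. The errors may be any stationary sequence whose strong mixing coefficients decay polynomially with exponent above three. No model, density or moment is assumed. The optimal variance is $8\sqrt{\tau\,\Delta t}\int\sigma_t^3\,dt$, where $1/\tau$ is the Fisher information per observation about a common shift of the whole error sequence. We construct a frequency domain estimator that attains this value without knowledge of the error law, both in mean square and in a stable central limit theorem. We prove a matching local minimax bound at every error law in the class. The constant $\tau$ equals the long-run variance for Gaussian errors, but in general it is not determined by the spectrum and the marginal distribution. It can vanish for uncorrelated errors with Gaussian marginals.
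\end{abstract}

\section{Introduction}

Data recorded at a high sampling rate seldom follow a diffusion model at the finest scales. In finance the discrepancy is called market microstructure noise, and it is usually represented as an additive observation error. Errors at neighbouring sampling times are generated by the same mechanism, so they are typically dependent, and there is little reason for them to be Gaussian. This paper asks how accurately the diffusion can be measured through such errors.

We observe
\begin{equation}\label{model}
Y_j=X_{j\Delta t}+\varepsilon_j,\quad j=1,\dots,N,\qquad dX_t=\mu_t\,dt+\sigma_t\,dB_t,\quad X_0=x_0,
\end{equation}
where $B$ is a Brownian motion and $\sigma_t\ge0$. Time is scaled so that $\Delta t=1/N$. The object of interest is the integrated volatility $V=\langle X,X\rangle_1=\int_0^1\sigma_t^2\,dt$. Sykulski, Olhede and Pavliotis \cite{SOP} estimate $V$ by multiplying the periodogram of the increments by a fitted \emph{multiscale ratio}, the share of the energy at each frequency that is due to $X$. Their main result \cite[Theorem 2]{SOP} gives, for white noise, a bias of order $\Delta t^{1/4}$ and a variance of order $\Delta t^{1/2}$. For correlated errors they propose fitting a moving average, and they assess this by simulation.

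Much is known for independent errors. The rate $\Delta t^{1/4}$ is optimal for Gaussian noise \cite{GJ}. It is attained by multiscale, kernel, pre-averaging and quasi-likelihood estimators \cite{Zhang,BHLS,JLMPV,Xiu}. Rei{\ss} \cite{Reiss} showed that for Gaussian noise of variance $\sigma_\varepsilon^2$ the best constant in the variance is $8\sigma_\varepsilon\int\sigma_t^3dt$. Altmeyer and Bibinger \cite{AB} attain this constant for stochastic volatility and independent errors with eight moments; see also \cite{CP}.

Dependent errors are treated in \cite{AMZ,JLZ,LLV,DX,LL}. The setting closest to ours is that of Li, Laeven and Vellekoop \cite{LLV}, who obtain the rate $\Delta t^{1/4}$ for strongly mixing errors with all moments finite. Da and Xiu \cite{DX} give a theory for Gaussian quasi-likelihood estimation with moving average errors. Several of these papers also allow jumps, irregular sampling or shrinking noise, which we do not consider. Their estimators use the second-order structure of the data, and the errors enter the limit through the long-run variance $\omega_\varepsilon^2=\sum_k\cov(\varepsilon_0,\varepsilon_k)$. To our knowledge the optimal constant for dependent non-Gaussian errors has not been identified, even for a moving average of known law.

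We show that the optimal constant is $8\sqrt\tau\int\sigma_t^3dt$, where $\tau$ is the \emph{effective noise variance} of Definition \ref{def}. A single estimator attains it for every error law in a strong mixing class, with bias $o(\Delta t^{1/4})$. No estimator does better in any neighbourhood of any law in the class. For errors with three moments $\tau\le\omega_\varepsilon^2$, and the ratio $\tau/\omega_\varepsilon^2$ can be arbitrarily small or zero. The gain can come from the dependence alone: Section \ref{sec:sticky} gives errors with the spectrum and the marginal law of Gaussian white noise for which $\tau=0$.

The estimator works as follows. We pass the data through a bounded nonlinear filter that acts on several consecutive observations. Over a short block, the output behaves like a multiple of $X$ plus a new stationary error. We divide by an estimate of this multiple and separate the two components by a weighted regression on the local periodogram. The filter and the weights are selected from earlier blocks.

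Several ingredients are borrowed. Local cosine transforms with locally chosen weights are due to Rei{\ss} \cite{Reiss}, and were developed in \cite{AB}. Mykland and Zhang \cite{MZ} introduced nonlinear preprocessing by M-estimators, which replaces the error by its influence function. Our definition of $\tau$ extends Huber's variational definition of Fisher information \cite{Huber} from one variable to a stationary sequence. The aim of adapting to an unknown error law is classical for location and ARMA models \cite{Stone,Kreiss}. The lower bound uses a second-order version of Blachman's projection of scores \cite{Blachman}.

Section \ref{sec:methods} constructs the estimator and states the results; the main ones are Theorems \ref{thm:main} and \ref{thm:lower}. Section \ref{sec:examples} evaluates the bound in examples, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

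\section{Estimation Methods}\label{sec:methods}

The signal is defined on a filtered space $(\cF_t)_{t\le1}$ satisfying the usual conditions, with $\mu$ and $\sigma$ progressively measurable. Write $c_t=\sigma_t^2$, and $\|\cdot\|_p$ for the $L^p$ norm. Fix $A\ge1$, $\beta\in(0,1/2]$ and $v>3$. We assume that for $s\le t$
\begin{equation}\label{signal}
\begin{gathered}
|x_0|+|\mu_t|+c_t\le A,\qquad \|\mu_t-\mu_s\|_2+\|c_t-c_s\|_2\le A(t-s)^\beta,\\
\|\E(c_t-c_s\mid\cF_s)\|_2\le A(t-s)^{1/2+\beta}.
\end{gathered}
\end{equation}
Dependence between $\sigma$ and $B$ is allowed. If $\mu$ and $c$ are It\^o processes with fixed initial values and locally bounded coefficients, as in the Heston model, then \eqref{signal} holds after they are stopped.

The errors $(\varepsilon_j)_{j\in\mathbb Z}$ are strictly stationary and independent of $\cF_1$. Let $\alpha(k)$ be the supremum of $|\Pr(E\cap E')-\Pr(E)\Pr(E')|$ over $E\in\sigma(\varepsilon_j:j\le0)$ and $E'\in\sigma(\varepsilon_j:j\ge k)$. We assume only that
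\begin{equation}\label{mixing}
\alpha(k)\le Ak^{-v},\qquad k\ge1.
\end{equation}
The set of stationary laws satisfying \eqref{mixing} is denoted by $\cP$. It carries the topology of weak convergence of finite-dimensional distributions. The estimator will not depend on $A$, $\beta$ or $v$.

\subsection{The Effective Noise Variance}

A \emph{filter} is a bounded $C^1$ function $g:\mathbb R^m\to\mathbb R$ with bounded gradient, for any $m\ge1$. We write $\be_j=(\varepsilon_j,\dots,\varepsilon_{j-m+1})$, and define $\mathbf Y_j$ likewise. Let $Dg=\sum_i\partial_ig$ be the derivative in the direction $\one=(1,\dots,1)$. Under the error law $P$, the gain and the long-run variance of the filter are
\[
d_P(g)=\E\,Dg(\be_0),\qquad \omega_P(g)=\sum_{k\in\mathbb Z}\cov\{g(\be_0),g(\be_k)\}\ge0 .
\]

\begin{definition}(Effective Noise Variance)\label{def}
For $P\in\cP$ let
\[
\tau(P)=\inf\left\{\frac{\omega_P(g)}{d_P(g)^2}:\ g\text{ is a filter with }d_P(g)\ne0\right\}\in[0,\infty).
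\]
\end{definition}

Let $g^{(1)},g^{(2)},\dots$ enumerate the real trigonometric polynomials in finitely many variables that have rational frequencies and coefficients. Let $(Z_j)$ be independent standard normal variables, independent of the errors. For $\delta>0$ let $I_m^\delta$ be the Fisher information about $y\in\mathbb R$ in the vector $(y+\varepsilon_j+\delta Z_j)_{1\le j\le m}$.

\begin{lemma}(Properties of the Effective Noise Variance)\label{lem:tau}
Let $P\in\cP$.
\begin{enumerate}
\item[(i)] The infimum may be restricted to the $g^{(r)}$. For each filter $g$, both $d_Q(g(\cdot+y\one))$ and $\omega_Q(g(\cdot+y\one))$ are continuous in $(Q,y)\in\cP\times\mathbb R$.
\item[(ii)] The limit $I^\delta=\lim_mI_m^\delta/m$ exists and is at most $1/\tau(P)$. Moreover $I^\delta\to1/\tau(P)$ as $\delta\to0$.
\item[(iii)] If $\E|\varepsilon_0|^3<\infty$, then $\tau(P)\le\omega_\varepsilon^2$.
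\end{enumerate}
\end{lemma}
\begin{pf}See Appendix \ref{app:tau}.\end{pf}

\subsection{Fourier Domain Properties}

Set
\[
\ell=\lceil\log N\rceil,\quad n=\lceil\ell\sqrt N\rceil,\quad h=n/N,\quad K=\ell^2,\quad R=\lceil N^{1/8}\rceil .
\]
Block $b$ consists of the indices $(b-1)n+1,\dots,bn$ and starts at time $s_b=(b-1)h$. We write $x\lesssim y$ if $x\le C\ell^Cy$ for large $N$. The constants $C<\infty$ and $\kappa>0$ may change from line to line. They are uniform over blocks, frequencies, the filters in $\cG_N$ below, and all models satisfying \eqref{signal} and \eqref{mixing}.

Consider those $r\le\ell$ for which $g^{(r)}$ has at most $\ell$ arguments and has all partial derivatives of orders $0$ to $3$ bounded by $\ell$. The dictionary $\cG_N$ consists of their translates $g^{(r)}(\cdot-y\one)$ with $y\in\ell^{-1}\mathbb Z\cap[-\ell,\ell]$. It has at most $3\ell^3$ elements. Fix a $C^2$ function $\chi_0\ge0$ with $\chi_0(y)=y^{-2}$ for $|y|\ge1$, and let $\chi(y)=\ell^2\chi_0(\ell y)$.

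With $\phi_k(j)=\sqrt{2/n}\cos\{\pi k(j-\frac12)/n\}$, define for $g\in\cG_N$, $1\le k\le K$ and $2\le b\le N/n$
\begin{gather*}
J_{b,k}(g)=\sum_{j=1}^n\phi_k(j)\,g(\mathbf Y_{(b-1)n+j}),\qquad
\widehat d_b(g)=\frac1n\sum_{j=1}^nDg(\mathbf Y_{(b-1)n+j}),\\
\widehat S_{b,k}(g)=\chi(\widehat d_b(g))\,J_{b,k}(g)^2 .
\end{gather*}
Thus $\widehat S_{b,k}$ is the local periodogram of the filtered data, divided by the squared empirical gain unless that gain is very small. Let $d_b(g)$ and $\omega_b(g)$ be the gain and long-run variance of $g(\cdot+x\one)$ under the true error law, evaluated at $x=X_{s_b}$. Put
\[
a_k=\frac1{4N\sin^2(\pi k/2n)},\qquad S_{b,k}(g)=\chi(d_b(g))\,\{d_b(g)^2a_kc_{s_b}+\omega_b(g)\}.
\]
Then $S_{b,k}\lesssim1$, and
\begin{equation}\label{linear}
S_{b,k}(g)=a_kc_{s_b}+\tau_b(g),\quad \tau_b(g)=\frac{\omega_b(g)}{d_b(g)^2},\qquad\text{whenever }|d_b(g)|\ge1/\ell .
\end{equation}
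We use the $\sigma$-fields $\cH_b=\cF_{bh}\vee\sigma(\varepsilon_j:j\le bn)$ and $\cK_b=\cF_{s_b}\vee\cH_{b-2}$. They are interlaced: $\cH_{b-2}\subset\cK_b\subset\cH_{b-1}$.

\begin{lemma}(Moments of the Filtered Periodogram)\label{lem:per}
For $g\in\cG_N$ and $k,l\le K$,
\begin{align}
\|\widehat S_{b,k}\|_3\lesssim1,\qquad \|\widehat d_b-d_b\|_6&\lesssim N^{-1/4},\label{p1}\\
\|\E(\widehat S_{b,k}\mid\cK_b)-S_{b,k}\|_2&\lesssim N^{-1/4-\kappa},\label{p2}\\
\|\E(\widehat S_{b,k}\mid\cH_{b-1})-S_{b,k}\|_2&\lesssim N^{-\kappa},\label{p3}\\
\|\cov(\widehat S_{b,k},\widehat S_{b,l}\mid\cH_{b-1})-2\delta_{kl}S_{b,k}^2\|_1&\lesssim N^{-\kappa}.\label{p4}
\end{align}
\end{lemma}
\begin{pf}See Appendix \ref{app:per}.\end{pf}

The delicate bound is \eqref{p2}. The nonlinearity of the filter and the estimation of its gain each produce terms of order $N^{-1/4}$, which is the order of the final estimation error. These terms cause no bias at that order because they are, to leading order, odd in the increments of $B$.

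\subsection{Multiscale Modelling}

By \eqref{linear}, the filtered data have a two-parameter spectrum $a_kc+\tau$ at the frequencies we use, whatever the dependence of the errors. The associated multiscale ratio is $L_k=a_kc/(a_kc+\tau)$. A weighted sum of the periodogram recovers $c$ if
\begin{equation}\label{constraints}
\sum_{k=1}^Kw_ka_k=1,\qquad\sum_{k=1}^Kw_k=0 .
\end{equation}
For $c,\tau\ge0$ define
\[
\Psi_N(c,\tau)=2h\sqrt N\,\min\Big\{\sum_{k=1}^Kw_k^2(a_kc+\tau)^2:\ w\text{ satisfies \eqref{constraints}}\Big\}.
\]
For $c,\tau>0$ put $\Lambda_i=\sum_{k\le K}a_k^i(a_kc+\tau)^{-2}$. The minimum is then $(\Lambda_2-\Lambda_1^2/\Lambda_0)^{-1}$, and it is attained at
\begin{equation}\label{weights}
w_k(c,\tau)=\frac{\Lambda_0a_k-\Lambda_1}{(\Lambda_0\Lambda_2-\Lambda_1^2)(a_kc+\tau)^2}.
\end{equation}
These weights perform one Fisher scoring step for a Whittle likelihood of the kind used in \cite{SOP}.

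\begin{lemma}(The Variance of the Optimal Weights)\label{lem:psi}
$\Psi_N$ is nondecreasing in each argument, and $\Psi_N(c,\tau)\to8c^{3/2}\tau^{1/2}$ uniformly on compact subsets of $[0,\infty)^2$. For $c,\tau\in[1/\ell,\ell]$ we have $\Psi_N(c,\tau)\lesssim1$ and $|w_k(c,\tau)|\lesssim1$.
\end{lemma}
\begin{pf}
Monotonicity is clear. We have $h\sqrt N\sim\ell$, and $a_k^{-1}\sim(\pi k/\ell)^2$ uniformly in $k\le K$. For $c,\tau>0$, Riemann sums give
\[
\Lambda_2/\ell\to\int_0^\infty(c+\tau\pi^2y^2)^{-2}dy=\tfrac14c^{-3/2}\tau^{-1/2},\qquad \Lambda_1/\ell=\cO(1),\qquad\Lambda_0/\ell\to\infty .
\]
This proves pointwise convergence, which extends to the two axes by monotonicity. Monotone functions with a continuous pointwise limit converge uniformly on compact sets. Finally, for $c,\tau\le\ell$ we have $2h\sqrt N\tau^2\sum w_k^2\le\Psi_N(c,\tau)\le\ell^2\Psi_N(1,1)$.
\end{pf}

\subsection{Estimation of the Multiscale Ratio}

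From now on $b$ ranges over $R+3\le b\le N/n$. Call $g\in\cG_N$ \emph{admissible} for block $b$ if $|\widehat d_{b-2}(g)|\ge2/\ell$. Define $\widetilde c_b(g)$ and $\widetilde\tau_b(g)$ by the two equations
\begin{equation}\label{pilot}
a_k\widetilde c_b(g)+\widetilde\tau_b(g)=\frac1R\sum_{i=b-R-1}^{b-2}\widehat S_{i,k}(g),\qquad k=1,2 .
\end{equation}
Let $g_b$ be the first admissible filter that minimises $\widetilde\tau_b(g)$ among the admissible ones, and set
\[
\widehat c_b=\ell\wedge\{\widetilde c_b(g_b)^++1/\ell\},\qquad
\widehat\tau_b=\ell\wedge\{\widetilde\tau_b(g_b)^++1/\ell\},\qquad w_{b,k}=w_k(\widehat c_b,\widehat\tau_b).
\]
All these choices are $\cH_{b-2}$-measurable. A block with no admissible filter is given zero weights and contributes zero to both sums in \eqref{estimator} below.

\begin{theorem}(The Estimated Filter and Multiscale Ratio)\label{thm:ratio}
Let $P\in\cP$ and $\epsilon>0$. There is a neighbourhood $U$ of $P$ such that the following hold, uniformly in $b$, in the error law $Q\in U$ and in signals satisfying \eqref{signal}.
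\begin{enumerate}
\item[(i)] With probability $1-\cO(N^{-1})$, an admissible filter exists and $|d_b(g_b)|\ge1/\ell$.
\item[(ii)] With probability $1-\cO(N^{-\kappa})$ we have in addition
\[
c_{s_b}\le\widehat c_b\le c_{s_b}+\epsilon,\qquad \tau(Q)\le\tau_b(g_b)\le\widehat\tau_b\le\tau(P)+\epsilon .
\]
\end{enumerate}
\end{theorem}
\begin{pf}See Appendix \ref{app:ratio}.\end{pf}

So the selected filter nearly attains the infimum in Definition \ref{def}, and both parameters of its multiscale ratio are estimated consistently. The estimators of $V$ and of the asymptotic variance are
\begin{equation}\label{estimator}
\widehat V_N=h\sum_b\sum_{k=1}^Kw_{b,k}\,\widehat S_{b,k}(g_b),\qquad
\widehat\Gamma_N=h\sum_b\Psi_N(\widehat c_b,\widehat\tau_b).
\end{equation}

\begin{theorem}(The Efficient Estimator of the Integrated Volatility)\label{thm:main}
Assume \eqref{signal}, let the errors have any law $P\in\cP$, and put
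\[
\Gamma=8\sqrt{\tau(P)}\int_0^1\sigma_t^3\,dt .
\]
\begin{enumerate}
\item[(i)] For some $\kappa>0$,
\[
\E(\widehat V_N-V)=\cO(\Delta t^{1/4+\kappa}),\qquad \E(\widehat V_N-V)^2=\Delta t^{1/2}\{\E\Gamma+o(1)\}.
\]
\item[(ii)] $\Delta t^{-1/4}(\widehat V_N-V)$ converges $\cF_1$-stably in law to $\Gamma^{1/2}$ times an independent standard normal variable. Moreover $\widehat\Gamma_N\to\Gamma$ in probability.
\item[(iii)] For every $\epsilon>0$ there are a neighbourhood $U$ of $P$ and an $N_0$ such that, for all $N\ge N_0$, all error laws in $U$ and all signals satisfying \eqref{signal},
\[
\Delta t^{-1/2}\,\E(\widehat V_N-V)^2\le8\sqrt{\tau(P)}\;\E\int_0^1\sigma_t^3dt+\epsilon .
\]
\end{enumerate}
\end{theorem}
\begin{pf}See Appendix \ref{app:main}.\end{pf}

Part (ii) gives confidence intervals when $\Gamma>0$. It remains true when \eqref{signal} holds only after stopping the coefficients, because the stopped and unstopped models agree on $\cF_1$-measurable events of probability arbitrarily close to one.

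\subsection{Optimality of the Method}

Let $c$ be a positive Lipschitz function on $[0,1]$. Consider the signals with $x_0=0$, $\mu=0$ and
\begin{equation}\label{family}
\sigma_t^2=c(t)+\vartheta\,c(t)^{3/2},\qquad|\vartheta|\le N^{-1/8}.
\end{equation}
For large $N$ they satisfy \eqref{signal} with a common constant. For an estimator $T=T(Y_1,\dots,Y_N)$ and a set $U$ of error laws, put
\[
\mathcal R_N(T,U)=\sup_{Q\in U}\ \sup_{|\vartheta|\le N^{-1/8}}\Delta t^{-1/2}\,\E_{\vartheta,Q}(T-V)^2 .
\]

\begin{theorem}(The Local Minimax Bound)\label{thm:lower}
For every $P\in\cP$ and every neighbourhood $U$ of $P$ in $\cP$,
\begin{equation}\label{lower}
\liminf_{N\to\infty}\ \inf_T\mathcal R_N(T,U)\ge8\sqrt{\tau(P)}\int_0^1c(t)^{3/2}dt .
\end{equation}
The right side equals $\inf_U\limsup_N\mathcal R_N(\widehat V_N,U)$, the infimum being over all such neighbourhoods.
\end{theorem}
\begin{pf}See Appendix \ref{app:lower}.\end{pf}

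No smoothness of $P$ is needed, and the competing laws obey the same mixing bound as $P$. The next section shows that $U$ can be replaced by $\{P\}$ for smooth moving averages, but not for every $P$.

\section{Examples}\label{sec:examples}

\subsection{Gaussian Errors}

Let $P\in\cP$ be Gaussian. By Gaussian integration by parts, the projection of $\sum_{j=1}^Mg(\be_j)$ on the linear span of the centred errors is $\sum_{j=1}^M\E\{\nabla g(\be_0)\}\cdot(\be_j-\E\be_j)$. Its variance is $Md_P(g)^2\omega_\varepsilon^2+o(M)$, so $\omega_P(g)\ge d_P(g)^2\omega_\varepsilon^2$. With Lemma \ref{lem:tau}(iii) this gives $\tau(P)=\omega_\varepsilon^2$. For white noise we recover the constant of \cite{Reiss,AB}.

\subsection{Moving Average Errors}

The error model proposed in \cite{SOP} is $\varepsilon_j=\sum_{k=0}^q\theta_k\eta_{j-k}$. Suppose the $\eta_j$ are i.i.d.\ with finite variance, and that $\theta(z)=\sum\theta_kz^k$ has no zero on the unit circle. The law $P$ lies in $\cP$ when $A$ is large enough. Let $I_\eta$ be the supremum of $\{\E\gamma'(\eta_0)\}^2/\var\,\gamma(\eta_0)$ over filters $\gamma$ of one variable with nonzero gain. By \cite[Theorem 4.2]{Huber} and the Cram\'er--Rao inequality, $I_\eta=\int f'^2/f$ if $\eta_0$ has an absolutely continuous density $f$, and $I_\eta=\infty$ otherwise.

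\begin{proposition}(Moving Average Errors)\label{prop:ma}
We have $\tau(P)=\theta(1)^2/I_\eta$. If $f$ is positive and $C^2$ with $\int(f'^2+f''^2)/f<\infty$, then \eqref{lower} holds with $U=\{P\}$.
\end{proposition}
\begin{pf}See Appendix \ref{app:ma}.\end{pf}

In the smooth case, therefore, $\widehat V_N$ is asymptotically as accurate as any estimator that is given $q$, $\theta$ and $f$. Since $\omega_\varepsilon^2=\theta(1)^2\var\,\eta_0$, its variance is smaller than $8\omega_\varepsilon\sqrt{\Delta t}\int\sigma_t^3dt$ by the factor $(I_\eta\var\,\eta_0)^{1/2}$. This factor exceeds one for every nondegenerate non-Gaussian innovation law.

\subsection{Errors that Repeat}\label{sec:sticky}

Let $(\xi_j)$ be the stationary Markov chain that keeps its value with probability $1/2$ and otherwise draws a new standard normal value. It is geometrically mixing.

First let $\varepsilon_j=\pm\xi_j$, with independent fair signs. These errors are uncorrelated and standard normal. However, $\varepsilon_0+\varepsilon_{-1}=0$ with probability $1/4$. The filter $\arctan\{(x_1+x_2)/\rho\}$ therefore has gain at least $1/(2\rho)$, while its long-run variance is bounded in $\rho$. Hence $\tau(P)=0$, and the mean square error of $\widehat V_N$ is $o(\Delta t^{1/2})$. Independent Gaussian errors have the same spectrum and the same marginal law, and for them $\tau=1$.

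Next let $\varepsilon_j=\xi_j$. Put $F=\sum_{j=1}^Mg(\be_j)$, and let $\psi$ be the sum of the distinct error values that enter $F$. Then $\E\psi=0$ and $\E\psi^2=M/2+\cO(1)$. Gaussian integration by parts, given the renewal times, yields $Md_P(g)=\E F\psi$. By Cauchy--Schwarz, $\tau(P)\ge2$. If this law is known, however, one can use
\[
2\sum_{j=2}^N(Y_j-Y_{j-1})^2\,1\{|Y_j-Y_{j-1}|\le N^{-4/9}\}.
\]
The increments without a renewal are free of error, and contribute $V+\cO(N^{-1/2})$ in $L^2$. The number of other increments below the threshold is $\cO(N^{5/9})$ in $L^2$, and each contributes at most $2N^{-8/9}$. The mean square error is thus $\cO(N^{-2/3})$. So the neighbourhood in Theorem \ref{thm:lower} cannot be dispensed with in general.

\section{Conclusions}\label{sec:concl}

For stationary errors satisfying \eqref{mixing}, the local minimax risk for the integrated volatility depends on the error law through the single number $\tau$. The estimator \eqref{estimator} attains this risk without a model for the errors. It keeps the frequency domain description of \cite{SOP}, but applies it locally and after a nonlinear filter selected from the data.

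The results are asymptotic. The dictionary and tuning parameters were chosen to keep the proofs short, and we make no claim about their performance at practical sample sizes. The following questions are not addressed here.
\begin{itemize}
\item Does the same constant hold for mixing exponents $v\le3$?
\item What is the best rate of convergence when $\tau=0$?
\item What replaces $\tau$ when the law of the dependent errors varies with time or with the signal?
\end{itemize}

\appendices

\section{Proof of Lemma \ref{lem:tau}}\label{app:tau}

We use the following inequality \cite[Lemma 2.1]{McLeish}. If the $\sigma$-fields $\mathcal A,\mathcal B$ have strong mixing coefficient $\alpha$ and $W$ is $\mathcal B$-measurable, then
\begin{equation}\label{mcl}
\|\E(W\mid\mathcal A)-\E W\|_p\le6\alpha^{1/p-1/r}\|W\|_r,\qquad1\le p\le r\le\infty .
\end{equation}
For $\mathcal A$-measurable $W'$ and $r\ge2$, H\"older's inequality then gives
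\begin{equation}\label{dav}
|\cov(W,W')|\le6\alpha^{1-2/r}\|W\|_r\|W'\|_r .
\end{equation}

(i) Every filter is, together with its gradient, a bounded pointwise limit of polynomials $g^{(r)}$ in the same variables. To see this, multiply by a smooth cutoff on a large scale, extend periodically with period in $2\pi\mathbb N$, take a Fej\'er mean and round its coefficients. By \eqref{dav}, the series defining $\omega_Q$ converges uniformly over $Q\in\cP$ and over uniformly bounded filters with $m$ fixed. Both assertions follow by passing to the limit term by term. In particular $\tau$ is upper semicontinuous.

(ii) Let $P^\delta$ be the law of $(\varepsilon_j+\delta Z_j)$. Given $Z$, a past and a future event at distance $k$ have covariance at most $\alpha(k)$ in absolute value. Their conditional probabilities depend on disjoint parts of $Z$, so they are independent. Hence $P^\delta\in\cP$.

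For a filter $g$ put $g^\delta(x)=\E g(x+\delta\mathbf Z_0)$. Then $d_P(g^\delta)=d_{P^\delta}(g)$. Conditioning partial sums on the errors shows that $\omega_P(g^\delta)\le\omega_{P^\delta}(g)$. So $\tau(P^\delta)\ge\tau(P)$, and upper semicontinuity gives $\tau(P^\delta)\to\tau(P)$. It remains to prove that $I_m^\delta/m\to1/\tau(P^\delta)$. Fix $\delta$ and work under $P^\delta$.

The score for a common shift is $\psi_m=\delta^{-1}\E(Z_1+\dots+Z_m\mid\varepsilon_j+\delta Z_j,\ 1\le j\le m)$. It satisfies $\E DF=\E F\psi_m$ for every filter $F$ of these $m$ variables. Also $I_m^\delta=\E\psi_m^2\le m/\delta^2$ and $\|\psi_m\|_4=\cO(\sqrt m)$. Take for $F$ the sum of a fixed filter $g$ over all its windows in $\{1,\dots,m\}$. Cauchy--Schwarz gives $d(g)^2\le\omega(g)\liminf I_m^\delta/m$. Thus $\liminf I_m^\delta/m\ge1/\tau(P^\delta)$.

Conversely, choose a filter $g$ of $m$ variables with $\|g-\psi_m\|_4\le1$, and write $g_j$ for its value on the window ending at $j$. Both $d(g)$ and $\var\,g_0$ equal $I_m^\delta+\cO(\sqrt m)$. Let $q=\lceil\sqrt m\rceil$, and split a long sum of the $g_j$ into residue classes modulo $m+q$. Minkowski's inequality and \eqref{dav} give
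\[
\omega(g)\le(m+q)\sum_{r\in\mathbb Z}\cov(g_0,g_{r(m+q)})
\le(m+q)\Big\{\var\,g_0+12\|g_0\|_4^2\sum_{r\ge1}\alpha(rq)^{1/2}\Big\}=m\{I_m^\delta+o(m)\}.
\]
Since $\tau(P^\delta)d(g)^2\le\omega(g)$, every limit point $\lambda$ of $I_m^\delta/m$ satisfies $\tau(P^\delta)\lambda^2\le\lambda$. This proves (ii).

(iii) Take $g(x)=M\arctan(x/M)$ and let $M\to\infty$. The gain tends to one. The covariances are dominated by $6\alpha(k)^{1/3}\|\varepsilon_0\|_3^2$, which is summable, so $\omega_P(g)\to\omega_\varepsilon^2$.

\section{Proof of Lemma \ref{lem:per}}\label{app:per}

\emph{Preliminaries.} Write $\E'=\E(\cdot\mid\cF_1)$ for integration over the errors. We write $W=\cO_{[p]}(r_N)$ if $\|(\E'|W|^p)^{1/p}\|_q\lesssim r_N$ for every finite $q$. Products of such terms obey H\"older's inequality in the index $p$. Put $\alpha(k)=1$ for $k\le0$.

For centred variables $W_j$ bounded by one, with strong mixing coefficients $\alpha'(k)$ and $\alpha'(0)=1$, \cite[Theorem 2.2]{Rio} gives
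\[
\E\Big(\sum_{j=1}^MW_j\Big)^6\le C\Big\{\Big(M\sum_{k=0}^{M-1}\alpha'(k)\Big)^3+M\sum_{k=0}^{M-1}(k+1)^4\alpha'(k)\Big\}.
\]
For functions of windows of length $m\le\ell$ we have $\alpha'(k)\le\alpha(k-m+1)$, so $\sum_k(k+1)^2\alpha'(k)\lesssim1$. Hence, for bounded functions $F_j$ that may depend on $\cF_1$,
\begin{equation}\label{six}
\Big[\E'\Big(\sum_{j=1}^M\{F_j(\be_j)-\E'F_j(\be_j)\}\Big)^6\Big]^{1/6}\lesssim\sqrt M\max_j\sup|F_j| .
\end{equation}
Next consider a joint cumulant of $r\in\{2,3,4\}$ window functions bounded by one, and let $k$ be the largest gap between consecutive indices. By \eqref{dav}, every mixed moment factorises across this gap up to an error $C\alpha(k-m+1)$. The cumulant would vanish under exact factorisation, so it obeys the same bound. With one index fixed, there are at most $C(k+1)^{r-2}$ configurations with largest gap $k$. Therefore
\begin{equation}\label{cum}
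\sum_{j_2,\dots,j_r}|\mathrm{cum}\{F_1(\be_{j_1}),\dots,F_r(\be_{j_r})\}|\lesssim1 .
\end{equation}

\emph{Step 1: expansion.} Fix $b$ and $g$, write $s=s_b$, and count indices from the start of the block. Put
\[
G=g(\cdot+X_s\one),\qquad u_j=X_{s+j/N}-X_s,\qquad\bu_j=(u_j,\dots,u_{j-m+1}),
\]
so that the filtered observations are $G(\be_j+\bu_j)$. The coefficients of $X$ are bounded, so its increments have sub-Gaussian tails. Hence, in every $L^q$,
\begin{equation}\label{incr}
\max_{1\le j\le n}|\bu_j|\lesssim N^{-1/4},\qquad\max_{1\le j\le n}|\bu_j-u_j\one|\lesssim N^{-1/2}.
\end{equation}
Let $\bar G(\bu)=\E'G(\be_0+\bu)$, $d=d_b=D\bar G(0)$, $d_2=D^2\bar G(0)$, $\xi_j=G(\be_j)-\bar G(0)$ and $\xi_j'=DG(\be_j)-d$. Taylor's formula and \eqref{incr} give
\begin{align*}
\bar G(\bu_j)&=\bar G(0)+du_j+\tfrac12d_2u_j^2+\nabla\bar G(0)\cdot(\bu_j-u_j\one)+\cO_{[6]}(N^{-3/4}),\\
G(\be_j+\bu_j)-\bar G(\bu_j)&=\xi_j+u_j\xi_j'+r_j(\be_j).
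\end{align*}
Here $\E'r_j(\be_j)=0$, and $\max_j\sup|r_j|\lesssim N^{-1/2}$ in every $L^q$.

Multiply by $\phi_k(j)$ and sum over $j$, using $\sum_j\phi_k(j)=0$ and $|\phi_k|\le\sqrt{2/n}$. The terms $r_j$ contribute $\cO_{[6]}(N^{-1/2})$ by \eqref{six}. Each coordinate of $\sum_j\phi_k(j)(\bu_j-u_j\one)$ is an integral against $dX$, over an interval of length at most $2h$, of a deterministic function bounded by $m\sqrt{2/n}$. So it is also $\cO_{[6]}(N^{-1/2})$. With $U_k=\sum_j\phi_k(j)u_j$ and $\Xi_k=\sum_j\phi_k(j)\xi_j$ we obtain
\begin{gather*}
J_{b,k}=J_k^0+J_k^1+\cO_{[6]}(N^{-1/2}),\\
J_k^0=dU_k+\Xi_k=\cO_{[6]}(1),\qquad J_k^1=\sum_j\phi_k(j)(\tfrac12d_2u_j^2+u_j\xi_j')=\cO_{[6]}(N^{-1/4}).
\end{gather*}
Expanding $DG$ in the same way, to one order less, gives
\[
\widehat d_b=d+d^1+\cO_{[6]}(N^{-1/2}),\qquad d^1=d_2\bar u+\bar\xi'=\cO_{[6]}(N^{-1/4}),
\]
where $\bar u$ and $\bar\xi'$ are averages over the block. The functions $\chi,\chi',\chi''$ are bounded by powers of $\ell$. This proves \eqref{p1} in the stronger form $\widehat S_{b,k}=\cO_{[3]}(1)$, and also
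\begin{align}
\widehat S_{b,k}&=\chi(d)(J_k^0)^2+\cO_{[2]}(N^{-1/4}),\label{crude}\\
\widehat S_{b,k}&=\chi(d)(J_k^0)^2+2\chi(d)J_k^0J_k^1+\chi'(d)(J_k^0)^2d^1+\cO_{[1]}(N^{-1/2}).\label{fine}
\end{align}

\emph{Step 2: the leading term.} Summation by parts gives $U_k=\int_s^{s+h}f_k\,dX$, where on the $j$th sampling interval
\[
f_k=-\sqrt{\frac2n}\,\frac{\sin\{\pi k(j-1)/n\}}{2\sin(\pi k/2n)}.
\]
Thus $\int f_kf_l=a_k\delta_{kl}$ and $|f_k|\le\sqrt n$. Since $(\int f_k\mu\,dt)^2\lesssim N^{-1/2}$ and the stochastic integral has conditional mean zero,
\begin{align*}
\E(U_k^2\mid\cF_s)-a_kc_s={}&\int f_k^2\,\E(c_t-c_s\mid\cF_s)\,dt\\
&+2\E\Big(\int f_k(\mu_t-\mu_s)dt\int f_k\sigma_t\,dB_t\,\Big|\,\cF_s\Big)+\cO_{[2]}(N^{-1/2}).
\end{align*}
By \eqref{signal} and the conditional Cauchy--Schwarz inequality, the first two terms have $L^2$ norms $\lesssim h^{1/2+\beta}$ and $\lesssim\sqrt n\,h^{1+\beta}$. Both are $\lesssim N^{-1/4-\kappa}$.

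The sum of $\phi_k(j)\phi_l(j+r)$ over $1\le j,j+r\le n$ equals $\delta_{kl}+\cO(K|r|/n)$. Also $\sum_r|r|\,|\E'\xi_0\xi_r|\lesssim1$ by \eqref{dav}. Hence
\begin{equation}\label{noisecov}
|\E'\Xi_k\Xi_l-\delta_{kl}\omega_b|\lesssim n^{-1}.
\end{equation}
As $\E'(J_k^0)^2=d^2U_k^2+\E'\Xi_k^2$, the first term of \eqref{fine} has conditional mean $S_{b,k}$ given $\cF_s$, up to an error $\lesssim N^{-1/4-\kappa}$ in $L^2$.

\emph{Step 3: the terms of order $N^{-1/4}$.} Integrating over the errors gives
\begin{align*}
\E'J_k^0J_k^1&=\tfrac12dd_2U_k\sum_j\phi_k(j)u_j^2+\sum_j\phi_k(j)u_j\,\E'(\Xi_k\xi_j'),\\
\E'(J_k^0)^2d^1&=(d^2U_k^2+\E'\Xi_k^2)\,d_2\bar u+2dU_k\,\E'(\Xi_k\bar\xi')+\E'(\Xi_k^2\bar\xi').
\end{align*}
By \eqref{cum}, $|\E'\Xi_k\xi_j'|\lesssim n^{-1/2}$ and $|\E'\Xi_k^2\bar\xi'|\lesssim n^{-1}$. The last term is therefore negligible. The rest of each expression has the form $N^{-1/4}p(N^{1/4}u_1,\dots,N^{1/4}u_n)$. Here $p$ is a polynomial containing only monomials of degrees one and three. Its coefficients are $\cF_s$-measurable, and their absolute values have sum $\lesssim1$.

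Let $u_j^*=\sigma_s(B_{s+j/N}-B_s)$. On the block, $\E|\sigma_t-\sigma_s|^6\le\E|c_t-c_s|^3\le Ch^{2\beta}$. The Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{freeze}
\Big\|\max_{1\le j\le n}|u_j-u_j^*|\Big\|_6\lesssim N^{-1/4-\kappa}.
\end{equation}
Replacing $u$ by $u^*$ thus changes $N^{-1/4}p$ by $\lesssim N^{-1/4-\kappa}$ in $L^2$. After the replacement its conditional mean given $\cF_s$ is zero, because $p$ is odd. With Step 2 and \eqref{fine}, we conclude that
\[
\|\E(\widehat S_{b,k}\mid\cF_s)-S_{b,k}\|_2\lesssim N^{-1/4-\kappa}.
\]
The errors entering $\widehat S_{b,k}$ lie at distance at least $n-m$ from those in $\cK_b$. Applying \eqref{mcl} conditionally on $\cF_1$, with $(p,r)=(2,3)$, gives
\[
\|\E(\widehat S_{b,k}\mid\cF_1\vee\cK_b)-\E'\widehat S_{b,k}\|_2\lesssim\alpha(n-m)^{1/6}\lesssim N^{-v/12}.
\]
By independence, $\E(\E'\widehat S_{b,k}\mid\cK_b)=\E(\widehat S_{b,k}\mid\cF_s)$. Since $v>3$, this proves \eqref{p2}.

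\emph{Step 4: conditioning on the immediate past.} Put
\[
U_k^*=\sum_j\phi_k(j)u_j^*,\qquad\Xi_k^*=\sum_{\sqrt n<j\le n}\phi_k(j)\xi_j,\qquad S_k^*=\chi(d)(dU_k^*+\Xi_k^*)^2 .
\]
By \eqref{six}, $\Xi_k-\Xi_k^*=\cO_{[6]}(n^{-1/4})$ and $S_k^*=\cO_{[3]}(1)$. So \eqref{noisecov} holds for $\Xi^*$ with error $\lesssim N^{-\kappa}$. By \eqref{crude} and \eqref{freeze}, $\|\widehat S_{b,k}-S_k^*\|_2\lesssim N^{-\kappa}$.

The errors entering $S_k^*$ lie at distance at least $\sqrt n-m$ from those in $\cH_{b-1}$. Applying \eqref{mcl} as before gives
\begin{equation}\label{chaos}
\big\|\E(\widehat S_{b,k}\mid\cF_1\vee\cH_{b-1})-S_{b,k}-\chi(d)d^2\{(U_k^*)^2-a_kc_s\}\big\|_2\lesssim N^{-\kappa}.
\end{equation}
Given $\cH_{b-1}$, or given $\cF_s$, the $U_k^*$ are independent $N(0,a_kc_s)$ variables. Hence \eqref{chaos} implies \eqref{p3}.

Now apply \eqref{mcl} also to $S_k^*S_l^*$, with $(p,r)=(1,3/2)$. It shows that the conditional covariance in \eqref{p4} differs from $\cov(S_k^*,S_l^*\mid\cF_s)$ by $\lesssim N^{-\kappa}$ in $L^1$. Given $\cF_s$, the vectors $U^*$ and $\Xi^*$ are centred and independent. The first is Gaussian, and the fourth cumulants of the second are $\lesssim n^{-1}$ by \eqref{cum}. For centred variables,
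\[
\cov(W^2,W'^2)=2\cov(W,W')^2+\mathrm{cum}(W,W,W',W'),
\]
and \eqref{p4} follows.

\section{Proof of Theorem \ref{thm:ratio}}\label{app:ratio}

By Lemma \ref{lem:tau}(i), there are an index $r$, a number $\rho>0$ and a neighbourhood $U$ of $P$ with the following property. For $Q\in U$ and $|y|\le\rho$, the filter $g^{(r)}(\cdot+y\one)$ has $|d_Q|\ge\rho$ and $\omega_Q/d_Q^2\le\tau(P)+\epsilon/2$. For large $N$, on the event $|X_{s_b}|\le\ell$, the dictionary therefore contains a translate $g^\circ$ of $g^{(r)}$ with
\[
|d_b(g^\circ)|\ge\rho,\qquad\tau_b(g^\circ)\le\tau(P)+\epsilon/2 .
\]
The event $|X_{s_b}|>\ell$ has probability at most $C\exp(-\ell^2/C)$.

For $g\in\cG_N$, the quantities $d_b(g)$ and $\omega_b(g)$ are Lipschitz functions of $X_{s_b}$ with constants $\lesssim1$. For $\omega_b$ this follows by differentiating the series and using \eqref{dav}. So \eqref{p1} gives $\|\widehat d_{b-2}-d_b\|_6\lesssim N^{-1/4}$. By Markov's inequality and a union bound, $\max_g|\widehat d_{b-2}(g)-d_b(g)|\le1/\ell$ outside an event of probability $\lesssim N^{-3/2}$. When this holds and $|X_{s_b}|\le\ell$, the filter $g^\circ$ is admissible, and every admissible $g$ has $|d_b(g)|\ge1/\ell$. This proves (i).

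For the average in \eqref{pilot}, write
\[
\widehat S_{i,k}-S_{b,k}=\{\widehat S_{i,k}-\E(\widehat S_{i,k}\mid\cH_{i-1})\}+\{\E(\widehat S_{i,k}\mid\cH_{i-1})-S_{i,k}\}+\{S_{i,k}-S_{b,k}\}.
\]
The first terms are martingale differences, and the second are bounded by \eqref{p3}. The third are bounded using the Lipschitz property and \eqref{signal}. So the average differs from $S_{b,k}$ in $L^2$ by $\lesssim R^{-1/2}+N^{-\kappa}+(Rh)^\beta\lesssim N^{-\kappa}$.

Both $a_1$ and $a_1-a_2$ are of order $\ell^2$. Solving \eqref{pilot} and using \eqref{linear}, we find that outside an event of probability $\cO(N^{-\kappa})$
\[
|\widetilde c_b(g)-c_{s_b}|\le1/\ell,\qquad|\widetilde\tau_b(g)-\tau_b(g)|\le1/\ell\qquad\text{for all admissible }g .
\]
Then $\tau_b(g_b)\le\tau_b(g^\circ)+2/\ell$, and for large $N$ the truncation at $\ell$ is inactive. Hence $\widehat c_b-c_{s_b}$ and $\widehat\tau_b-\tau_b(g_b)$ lie in $[0,2/\ell]$. Finally $\tau_b(g_b)\ge\tau(Q)$ by Definition \ref{def}. This proves (ii).

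\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Step 1: reduction to a martingale.} Fix $\epsilon>0$, and let the error law $Q$ lie in the neighbourhood given by Theorem \ref{thm:ratio}. Put
\[
T_b=\sum_kw_{b,k}\widehat S_{b,k}(g_b),\qquad\zeta_b=N^{1/4}h\,\{T_b-\E(T_b\mid\cH_{b-1})\}.
\]
The variable $T_b$ is a linear combination of at most $3\ell^5$ variables $\widehat S_{b,k}(g)$. Its coefficients $w_{b,k}1\{g_b=g\}$ are $\cH_{b-2}$-measurable, and are $\lesssim1$ by Lemma \ref{lem:psi}. The bounds of Lemma \ref{lem:per} and \eqref{chaos} therefore carry over to $T_b$.

On the event in Theorem \ref{thm:ratio}(i), equations \eqref{linear} and \eqref{constraints} give $\sum_kw_{b,k}S_{b,k}(g_b)=c_{s_b}$. Off this event the sum is $\lesssim1$ in absolute value. By \eqref{p2} and \eqref{p3},
\[
\|\E(T_b\mid\cK_b)-c_{s_b}\|_2\lesssim N^{-1/4-\kappa},\qquad\|\E(T_b\mid\cH_{b-1})-\E(T_b\mid\cK_b)\|_2\lesssim N^{-\kappa}.
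\]
The differences in the second bound are orthogonal for distinct $b$, because the $\sigma$-fields are interlaced. Their sum, multiplied by $h$, has norm $\lesssim h^{1/2}N^{-\kappa}\lesssim N^{-1/4-\kappa}$.

Split each $\int_{s_b}^{s_b+h}(c_t-c_{s_b})dt$ into its conditional mean given $\cF_{s_b}$ and a martingale difference. By \eqref{signal}, the sum over $b$ has $L^2$ norm $\cO(h^{1/2+\beta})$. The part of $[0,1]$ not covered by the blocks has length $\lesssim N^{-3/8}$. Altogether
\begin{equation}\label{mart}
\Big\|N^{1/4}(\widehat V_N-V)-\sum_b\zeta_b\Big\|_2\lesssim N^{-\kappa},\qquad\sum_b\E|\zeta_b|^3\lesssim N^{-1/4},
\end{equation}
the second bound coming from \eqref{p1}. The first bound gives the stated order of the bias.

\emph{Step 2: the variance.} Let $\Gamma_b=2h\sqrt N\sum_kw_{b,k}^2S_{b,k}(g_b)^2$, so that $\Gamma_b\lesssim1$. By \eqref{p4},
\[
\|\E(\zeta_b^2\mid\cH_{b-1})-h\Gamma_b\|_1\lesssim hN^{-\kappa}.
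\]
On the event in Theorem \ref{thm:ratio}(ii), the definition and monotonicity of $\Psi_N$ give
\[
\Psi_N(c_{s_b},\tau(Q))\le\Gamma_b\le\Psi_N(\widehat c_b,\widehat\tau_b)\le\Psi_N(c_{s_b}+\epsilon,\tau(P)+\epsilon).
\]
The complement of this event contributes $\lesssim N^{-\kappa}$ to expectations. By \eqref{signal}, $h\sum_b\sigma_{s_b}^3\to\int_0^1\sigma_t^3dt$ in $L^1$, uniformly over signals. Since $\epsilon$ is arbitrary, Lemma \ref{lem:psi} and \eqref{mart} prove (iii).

Now take $Q=P$ and put $\gamma_b=8h\sqrt{\tau(P)}\,\sigma_{s_b}^3$. The same inequalities give $\widehat\Gamma_N\to\Gamma$ in $L^1$, and
\begin{equation}\label{varconv}
\sum_b\|\E(\zeta_b^2\mid\cH_{b-1})-\gamma_b\|_1\to0,\qquad\sum_b\gamma_b\to\Gamma\ \text{ in }L^1 .
\end{equation}
With \eqref{mart} this proves (i).

\emph{Step 3: stable convergence.} We follow the scheme of \cite{Jacod}, giving the details because our filtration depends on $N$. Let $M$ be bounded and $\cF_1$-measurable, and put $M_t=\E(M\mid\cF_t)$ and $\Delta_bM=M_{bh}-M_{s_b}$. By independence, $M_{bh}=\E(M\mid\cH_b)$. We first show that
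\begin{equation}\label{orth}
\sum_b\|\E(\zeta_b\Delta_bM\mid\cH_{b-1})\|_1\to0 .
\end{equation}
Let $U_{b,k}^*$ be the variable $U_k^*$ of block $b$, and put
\[
\zeta_b^*=N^{1/4}h\,\chi(d_b(g_b))\,d_b(g_b)^2\sum_kw_{b,k}\{(U_{b,k}^*)^2-a_kc_{s_b}\}.
\]
By \eqref{p3} and \eqref{chaos}, $\sum_b\|\E(\zeta_b\mid\cF_1\vee\cH_{b-1})-\zeta_b^*\|_2^2\to0$. Since $\sum_b\E(\Delta_bM)^2\le\E M^2$, we may replace $\zeta_b$ by $\zeta_b^*$ in \eqref{orth}. Moreover $\sum_b\E(\zeta_b^*)^2\le h\sum_b\E\Gamma_b=\cO(1)$.

Write $M_t=M_0+\int_0^tz\,dB+M_t^\perp$, with $M^\perp$ a martingale orthogonal to $B$. Given $\cH_{b-1}$, the variable $\zeta_b^*$ is a centred quadratic form in the increments of $B$ over the block. It is therefore a stochastic integral with respect to $B$, so it is conditionally uncorrelated with the increment of $M^\perp$. Being even, it is also conditionally uncorrelated with $B_{bh}-B_{s_b}$. Let $z^N$ be any square integrable process that is constant on each block and measurable at the start of the block. By Cauchy--Schwarz,
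\[
\sum_b\|\E(\zeta_b^*\Delta_bM\mid\cH_{b-1})\|_1\le\Big\{\sum_b\E(\zeta_b^*)^2\Big\}^{1/2}\Big\{\E\int_0^1(z_t-z_t^N)^2dt\Big\}^{1/2}.
\]
Bounded continuous adapted processes are dense among square integrable predictable ones, so $z^N$ can be chosen to make the right side tend to zero. This proves \eqref{orth}.

Fix $u\in\mathbb R$, and put $\mathcal E_b=\exp\sum_{b'\le b}(iu\zeta_{b'}+u^2\gamma_{b'}/2)$. These variables are uniformly bounded, and
\[
\mathcal E_b/\mathcal E_{b-1}-1=iu\zeta_b-\tfrac12u^2(\zeta_b^2-\gamma_b)+\cO(|\zeta_b|^3+h|\zeta_b|+h^2).
\]
If $\mathcal E$ denotes the final value, then $\E M\mathcal E-\E M=\sum_b\E\{(M_{s_b}+\Delta_bM)(\mathcal E_b-\mathcal E_{b-1})\}$. The terms with $M_{s_b}$ have sum $o(1)$, by \eqref{mart} and \eqref{varconv}. For the terms with $\Delta_bM$, use \eqref{mart}, \eqref{orth} and
\[
\sum_b\E|\Delta_bM|(\zeta_b^2+\gamma_b)\le C\Big(\sum_b\E|\Delta_bM|^3\Big)^{1/3}\Big(\sum_b\E(|\zeta_b|^3+\gamma_b^{3/2})\Big)^{2/3}\to0 .
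\]
Thus $\E M\mathcal E\to\E M$. Replacing $M$ by $Me^{-u^2\Gamma/2}$ and using \eqref{varconv} gives $\E Me^{iu\sum\zeta_b}\to\E Me^{-u^2\Gamma/2}$. With \eqref{mart} this proves (ii).

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first prove a bound for error vectors that are sums of independent, localised pieces. We then construct a law near $P$ that has this form conditionally. In this appendix $w=\lceil N^{1/8}\rceil$, and $\nabla$ is the $N\times N$ difference matrix: $(\nabla x)_j=x_j-x_{j-1}$ with $x_0=0$. The order on symmetric matrices is $\preceq$, and $\|\cdot\|_F$ is the Frobenius norm.

\begin{lemma}(An Information Bound)\label{lem:info}
Fix $\lambda>0$ and $M>1$. Suppose that $(\varepsilon_1,\dots,\varepsilon_N)=\sum_iW_i$, with at most $MN$ summands. Suppose there are deterministic vectors $e_i$ and centred variables $\psi_i,\psi_i'$ such that the triples $(W_i,\psi_i,\psi_i')$ are independent and the following hold.
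\begin{enumerate}
\item[(a)] For $F\in C_c^\infty(\mathbb R^N)$, we have $\E\,\partial_{e_i}F(W_i)=\E\,\psi_iF(W_i)$ and $\E\,\partial^2_{e_i}F(W_i)=\E\,\psi_i'F(W_i)$. Also $\E\psi_i^2\le1$ and $\E\psi_i'^2\le M$.
\item[(b)] Each $e_i$ is supported on at most $w$ consecutive indices, and $\Upsilon=\sum_ie_ie_i^\top$ has spectrum in $[1/M,M]$.
\item[(c)] $x^\top\Upsilon^{-1}x\le\lambda|x|^2+Mw^2|\nabla x|^2$ for all $x\in\mathbb R^N$.
\end{enumerate}
Give $\vartheta$ in \eqref{family} the prior density $N^{1/8}\cos^2(\pi N^{1/8}\vartheta/2)$. Then the Bayes mean square error of any estimator of $V$ is at least $\{8+o(1)\}(\lambda N)^{-1/2}\int c^{3/2}$, where the $o(1)$ depends only on $c$, $\lambda$ and $M$.
\end{lemma}

\begin{pf}
The sampled signal is Gaussian with covariance $\Sigma=\nabla^{-1}\mathsf D\nabla^{-\top}$. Here $\mathsf D$ is diagonal, with the integrals of $\sigma_t^2$ over the sampling intervals as entries. A dot denotes the derivative in $\vartheta$, so $0\preceq\dot\Sigma\preceq C\Sigma$. Put $\Omega=\Sigma+\Upsilon$. We bound the Fisher information $\mathcal I(\vartheta)$ of $Y=(Y_1,\dots,Y_N)$, uniformly in $\vartheta$.

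\emph{Step 1: a representation of the score.} Write the signal as $\sum_iZ_ie_i$, where these new $e_i$ are the columns of $\Sigma^{1/2}$ and the $Z_i$ are independent standard normal. Append these summands to the $W_i$, with $\psi_i=Z_i$ and $\psi_i'=Z_i^2-1$. For the enlarged family, $Y=\sum W_i$ and $\sum e_ie_i^\top=\Omega$. The numbers $\gamma_{ij}=e_i^\top\Omega^{-1}\dot\Sigma\Omega^{-1}e_j$ therefore satisfy
\[
\sum_{i,j}\gamma_{ij}e_ie_j^\top=\dot\Sigma,\qquad\sum_{i,j}\gamma_{ij}^2=\tr\{(\Omega^{-1}\dot\Sigma)^2\}.
\]
The heat equation for the Gaussian density, followed by (a), gives for $F\in C_c^\infty$
\[
\partial_\vartheta\E F(Y)=\frac12\sum_{i,j}\gamma_{ij}\E\,\partial_{e_i}\partial_{e_j}F(Y)=\E F(Y)\Theta,\qquad
\Theta=\sum_{i<j}\gamma_{ij}\psi_i\psi_j+\frac12\sum_i\gamma_{ii}\psi_i'.
\]
So the score is $\E(\Theta\mid Y)$. The summands of $\Theta$ are orthogonal, and $\E\psi_i'^2=2$ for the signal terms. Hence
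\begin{equation}\label{infobound}
\mathcal I(\vartheta)\le\E\Theta^2\le\frac12\tr\{(\Omega^{-1}\dot\Sigma)^2\}+\frac M4\sum_{i\text{ an error term}}\gamma_{ii}^2 .
\end{equation}

\emph{Step 2: the diagonal terms.} Let $\Pi=(\Sigma^{-1}+\Upsilon^{-1})^{-1}$. Then $\Omega^{-1}=\Upsilon^{-1}\Pi\Sigma^{-1}$, so
\[
\Omega^{-1}\Sigma\Omega^{-1}=\Upsilon^{-1}\Pi\Sigma^{-1}\Pi\Upsilon^{-1}\preceq\Upsilon^{-1}\Pi\Upsilon^{-1}.
\]
Since $|x|_\infty^2\le2|x||\nabla x|$, we have
\[
x^\top\Pi^{-1}x\ge C^{-1}(N|\nabla x|^2+|x|^2)\ge C^{-1}\sqrt N|x|_\infty^2 .
\]
By duality, $y^\top\Pi y\le CN^{-1/2}|y|_1^2$. Now expand $\Upsilon^{-1}e_i=M^{-1}\sum_{r\ge0}(I-\Upsilon/M)^re_i$. By (b), the $r$th term has at most $(2r+1)w$ nonzero entries and Euclidean norm at most $\sqrt M(1-M^{-2})^r$. Thus $|\Upsilon^{-1}e_i|_1\le C\sqrt w$ and $0\le\gamma_{ii}\le CwN^{-1/2}$. The last sum in \eqref{infobound} is $\cO(w^2)=o(\sqrt N)$.

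\emph{Step 3: the trace.} Put $\mathsf L=\nabla^{-1}\mathsf D^{1/2}$, $\mathsf E=\dot{\mathsf D}\mathsf D^{-1}$, $H=\mathsf L^\top\Upsilon^{-1}\mathsf L$ and $\varphi(x)=x/(1+x)$. Then $\mathsf L^\top\Omega^{-1}\mathsf L=\varphi(H)$, so the trace equals $\|\mathsf E^{1/2}\varphi(H)\mathsf E^{1/2}\|_F^2$. By (c), $H\preceq\lambda\mathsf L^\top\mathsf L+\rho I$ with $\rho=Cw^2/N$. The function $\varphi$ is operator monotone and satisfies $\varphi(x+\rho)\le\varphi(x)+\rho$. Hence
\[
\varphi(H)\preceq\varphi(\lambda\mathsf L^\top\mathsf L)+\rho I=\mathsf D^{1/2}(\mathsf D+\lambda^{-1}\nabla\nabla^\top)^{-1}\mathsf D^{1/2}+\rho I .
\]
The Frobenius norm is monotone on positive semidefinite matrices, and $\rho\sqrt N\to0$. The square root of the trace is therefore at most
\begin{equation}\label{frob}
\|\dot{\mathsf D}^{1/2}(\mathsf D+\lambda^{-1}\nabla\nabla^\top)^{-1}\dot{\mathsf D}^{1/2}\|_F+o(1).
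\end{equation}
Partition $\{1,\dots,N\}$ into intervals with lengths $n'\sim N^{3/4}$. In the form $y^\top\nabla\nabla^\top y=\sum_{j<N}(y_j-y_{j+1})^2+y_N^2$, delete the last term and the terms linking different intervals. On each interval replace $\mathsf D$ by its smallest entry and $\dot{\mathsf D}$ by its largest. These changes can only increase the norm in \eqref{frob}.

On an interval of length $n'$ the remaining form has eigenvalues $4\sin^2(\pi k/2n')$, $0\le k<n'$. An interval located at time $t$ thus contributes to the squared norm
\[
\{1+o(1)\}\sum_{k=0}^{n'-1}\frac{c(t)^3}{\{c(t)+4N\lambda^{-1}\sin^2(\pi k/2n')\}^2}=\{1+o(1)\}\,\frac{n'}N\,\frac{\sqrt{\lambda N}}4\,c(t)^{3/2},
\]
uniformly in $t$, by the integral used in Lemma \ref{lem:psi}. Summing over intervals, \eqref{infobound} gives
\[
\sup_\vartheta\mathcal I(\vartheta)\le\{1+o(1)\}\,\frac{\sqrt{\lambda N}}8\int_0^1c^{3/2}.
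\]

\emph{Step 4: the Bayes risk.} The density of $Y$ is a Gaussian convolution, so it is positive and continuously differentiable in $\vartheta$. The prior has Fisher information $\pi^2N^{1/4}$, and $V$ is affine in $\vartheta$ with slope $\int c^{3/2}$. The van Trees inequality \cite{GL} bounds the Bayes risk below by $(\int c^{3/2})^2/\{\sup_\vartheta\mathcal I(\vartheta)+\pi^2N^{1/4}\}$. The lemma follows.
\end{pf}

We turn to the theorem. Its last assertion follows from \eqref{lower} and Theorem \ref{thm:main}(iii). In proving \eqref{lower} we may assume $\tau(P)>0$. Fix $\lambda_0>1/\tau(P)$.

\emph{A law near $P$.} Cut each link $(j,j+1)$ of $\mathbb Z$ independently with probability $p$. Fill the resulting segments with pieces of independent copies of the error sequence. Then add $\delta Z_j+\delta Z_j'$ at each site, with all $Z_j,Z_j'$ independent standard normal. The resulting law $Q_{p,\delta}$ is stationary, and tends to $P$ as $p,\delta\to0$.

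This law belongs to $\cP$. Indeed, condition on the cuts and the normal variables. A past and a future event at distance $k$ then have covariance at most $\alpha(k)$ in absolute value. This is because at most one segment meets both the past and the future, and the other segments are independent of it and of each other. The two conditional probabilities depend on disjoint sets of cuts and normal variables, so they are independent.

Choose $\delta$ so small that $Q_{p,\delta}\in U$ for all small $p$. By Lemma \ref{lem:tau}(ii), there is $C_0\in[0,\infty)$, not depending on $p$, such that $I_m^\delta\le\lambda_0m+C_0$ for all $m$.

\emph{Conditioning on the cuts.} Restrict the segments to $\{1,\dots,N\}$, and partition this set into fixed windows with lengths between $w$ and $2w$. Call the cuts \emph{regular} if no segment is longer than $w$ and each window $\mathcal W$ meets at most $2p|\mathcal W|$ segments. By Chernoff's bound, the cuts are regular with probability tending to one. We condition on regular cuts and check the hypotheses of Lemma \ref{lem:info}.

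For a segment $i$ with length $m_i$ and indicator vector $\one_i$, let $W_i$ be the copy of the errors plus $\delta Z$ on the segment, and zero elsewhere. With the score $\psi_m$ of Appendix \ref{app:tau} evaluated on this segment, take
\[
e_i=\frac{\one_i}{\sqrt{\lambda_0m_i+C_0}},\qquad\psi_i=\frac{\psi_{m_i}}{\sqrt{\lambda_0m_i+C_0}},\qquad\psi_i'=\frac{(\one_i^\top Z)^2-m_i}{\delta^2(\lambda_0m_i+C_0)} .
\]
Each $\delta Z_j'$ gives a further summand, with direction $\delta$ times the $j$th unit vector and with scores $Z_j'$ and $Z_j'^2-1$. Condition (a) holds by Gaussian integration by parts. Condition (b) holds because $\delta^2I\preceq\Upsilon\preceq(\delta^2+1/\lambda_0)I$.

For (c), let $\bar x_i$ be the mean of $x$ on segment $i$. Inverting $\Upsilon$ segment by segment gives
\[
x^\top\Upsilon^{-1}x\le\delta^{-2}\sum_i\sum_{j\in i}(x_j-\bar x_i)^2+\sum_i(\lambda_0m_i+C_0)\bar x_i^2
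\le\delta^{-2}w^2|\nabla x|^2+\lambda_0|x|^2+C_0\sum_i\bar x_i^2 .
\]
Each segment contains an index $j$ with $\bar x_i^2\le x_j^2$. For $j$ in a window $\mathcal W$,
\[
x_j^2\le\frac2{|\mathcal W|}\sum_{k\in\mathcal W}x_k^2+2|\mathcal W|\sum_{k\in\mathcal W}(\nabla x)_k^2 .
\]
Regularity therefore gives $\sum_i\bar x_i^2\le4p|x|^2+16pw^2|\nabla x|^2$. So (c) holds with $\lambda=\lambda_0+4pC_0$, and with $M$ independent of $N$ and of the cuts.

The maximal risk is at least the Bayes risk under $Q_{p,\delta}$, which is the average over the cuts of the conditional Bayes risk. By Lemma \ref{lem:info}, the left side of \eqref{lower} is at least $8(\lambda_0+4pC_0)^{-1/2}\int c^{3/2}$. Let $p\to0$ and then $\lambda_0\downarrow1/\tau(P)$.

\section{Proof of Proposition \ref{prop:ma}}\label{app:ma}

\emph{Upper bound on $\tau$.} On the unit circle, $1/\theta(z)=\sum_{k\in\mathbb Z}\pi_kz^k$ with $\sum|\pi_k|<\infty$. For a filter $\gamma$ of one variable consider
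\[
g_j=\gamma\Big(\sum_{|k|\le m}\pi_k\varepsilon_{j-k}\Big)=\gamma\Big(\sum_kb_k\eta_{j-k}\Big).
\]
Up to a shift of index, this is a filter of the errors. As $m\to\infty$, we have $b_0\to1$ and $\sum_{k\ne0}|b_k|\to0$. The gain tends to $\E\gamma'(\eta_0)/\theta(1)$, and $\var\,g_0\to\var\,\gamma(\eta_0)$.

Decompose $g_j$ into martingale differences by revealing the $\eta_i$ in order. Since $\gamma$ is Lipschitz, the difference belonging to $\eta_i$ has $L^2$ norm at most $C|b_{j-i}|$. Hence
\[
\sum_{j\ne0}|\cov(g_0,g_j)|\le C\Big\{\Big(\sum_k|b_k|\Big)^2-\sum_kb_k^2\Big\}\to0 .
\]
Optimising over $\gamma$ gives $\tau(P)\le\theta(1)^2/I_\eta$.

\emph{Lower bound on $\tau$.} We may assume $I_\eta<\infty$. For a filter $g$ of $m$ variables, $F=\sum_{j=1}^Mg(\be_j)$ depends on fewer than $M+m+q$ innovations. The functions $\gamma_i(y)=\E(F\mid\eta_i=y)$ are filters, and the chain rule gives $\sum_i\E\gamma_i'(\eta_i)=M\theta(1)d_P(g)$. By Bessel's inequality and Cauchy--Schwarz,
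\[
\var\,F\ge\sum_i\var\,\gamma_i(\eta_i)\ge\frac1{I_\eta}\sum_i\{\E\gamma_i'(\eta_i)\}^2\ge\frac{M^2\theta(1)^2d_P(g)^2}{I_\eta(M+m+q)} .
\]
Divide by $M$ and let $M\to\infty$ to obtain $\tau(P)\ge\theta(1)^2/I_\eta$.

\emph{The bound for a known law.} Put $\theta_k=0$ for $k\notin[0,q]$. Apply Lemma \ref{lem:info}, for $1-q\le i\le N$, with
\[
W_i=\eta_i(\theta_{j-i})_{j=1}^N,\qquad e_i=I_\eta^{-1/2}(\theta_{j-i})_{j=1}^N,\qquad\psi_i=-I_\eta^{-1/2}\frac{f'}f(\eta_i),\qquad\psi_i'=I_\eta^{-1}\frac{f''}f(\eta_i).
\]
By Cauchy--Schwarz, $f'$ and $f''$ are integrable. So these variables are centred, and (a) follows by integration by parts. The matrix $\Upsilon$ is Toeplitz with symbol $|\theta(e^{iu})|^2/I_\eta$, which gives (b).

Let $\widehat x(u)=\sum_{j=1}^Nx_je^{iju}$. Write $x^\top\Upsilon^{-1}x=\sup_y(2x^\top y-y^\top\Upsilon y)$ and maximise frequency by frequency. This gives
\[
x^\top\Upsilon^{-1}x\le\frac1{2\pi}\int_{-\pi}^\pi\frac{I_\eta}{|\theta(e^{iu})|^2}\,|\widehat x(u)|^2du .
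\]
For $\lambda>\lambda'>I_\eta/\theta(1)^2$, continuity gives $I_\eta/|\theta(e^{iu})|^2\le\lambda'+C|1-e^{iu}|^2$. The right side above is thus at most $\lambda'|x|^2+C(|\nabla x|^2+x_N^2)$. Since $x_N^2\le w^{-2}|x|^2+w^2|\nabla x|^2$, condition (c) holds for large $N$. Letting $\lambda\downarrow I_\eta/\theta(1)^2$ proves \eqref{lower} with $U=\{P\}$.

\end{document}
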